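# DESIGN ADAPTIVE NONPARAMETRIC FUNCTION ESTIMATION: A SHORT PROOF OF CONDITIONAL NORMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local linear M-estimators are asymptotically normal given the design, with a leading bias that is free of the design density. We give a short proof of this theorem of Fan, Hu and Truong (1991), under their regularity conditions: in particular, the loss is convex with two bounded derivatives, and the design density is continuous and positive at the point of estimation. The proof inspects the score at finitely many fixed points and handles the conditioning with two copies of the responses. It needs no preliminary consistency result, no convexity lemma and no conditional limit theorem. Whenever $h_n\to0$ and $nh_n\to\infty$, normality holds with a nonrandom centering that differs from the usual bias by $o(h_n^2)$. The usual bias itself may be used if $nh_n^5=O(1)$. The original statement omits this restriction, and we show that it is false without it.

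*Abbreviated title.* Conditional normality of local linear fits.

*AMS subject classification.* Primary 62G20. Secondary 62G08, 62G35.

*Key words and phrases.* Local linear fit; Convex loss; Conditional asymptotic normality; Subgradient.

## 1 Introduction

A regression curve need not be a conditional mean. For a skewed or contaminated response, a conditional percentile or a robust location is often the better summary. One definition covers all of these. Given a convex loss $\ell\ge0$, put

$$m(\xi)=\operatorname{argmin}_a E\big(\ell(Y-a)\mid X=\xi\big),\tag{1.1}$$

where the minimum is assumed finite.

Fan, Hu and Truong (1991), called FHT below, estimate $m$ by local linear fits. Their main result, Theorem 1, is the asymptotic normality of the estimator given the covariates. Their proof imports a consistency theorem of Tsybakov (1986) and continues through four further lemmas. The simplest route known to us is the convexity method of Pollard (1991) and Hjort and Pollard (1993), taken in Fan, Hu and Truong (1994). It expands the criterion, passes from pointwise to uniform convergence, compares minimizers, and then studies the linear term conditionally on the design.

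Two observations shorten this route.

- The subgradient inequality at finitely many fixed points already locates the minimizer. Neither an expansion of the criterion nor uniform convergence is needed.
- Conditional normality follows from the ordinary central limit theorem applied to two sets of responses on one design. No sum over the design has to be approximated by its expectation.

What remains is one computation of a mean and a variance, and one check of Lindeberg's condition.

The statement in FHT needs a correction: it is false for some bandwidths with $h_n\to0$ and $nh_n\to\infty$. Under their conditions, we prove normality for all such bandwidths with a corrected centering, and we determine exactly when their centering is valid. It always is when $nh_n^5=O(1)$.

## 2 Design Adaptive Smoothers

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)$, and fix a point $x$. For a kernel $K$ and a bandwidth $h=h_n$, the estimator is $\hat m(x)=\hat a$, where $(\hat a,\hat b)$ minimizes

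$$\sum_{i=1}^n\ell\big(Y_i-a-b(X_i-x)\big)K\Big(\frac{X_i-x}{h}\Big).\tag{2.1}$$

Any measurable choice of minimizer is allowed, with an arbitrary value when there is none. The proof will show that a minimizer exists with probability tending to one.

The slope $b$ removes the design density from the leading bias, which is why FHT call the estimator design adaptive. See Tsybakov (1986) for robust local fits and Fan (1993) for least squares.

## 3 Asymptotic Properties

Let $f$ be the density of $X$ and $g(y|\xi)$ the density of $Y$ given $X=\xi$. Write $E_\xi$ and $P_\xi$ for expectation and probability given $X=\xi$. Put

$$\psi=\ell',\qquad \varepsilon=Y-m(X),\qquad \gamma=E_x\ell''(\varepsilon),\qquad \sigma^2=E_x\psi^2(\varepsilon).$$

**Conditions**

1. $K\ge0$ has bounded support, $\int K=1$, $\int uK(u)\,du=0$ and $\int K^2<\infty$.
2. $f$ is continuous at $x$, and $f(x)>0$.
3. For every $y$, $g(y|\xi)$ is positive and continuous in $\xi$.
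4. $m$ is twice continuously differentiable near $x$.
5. $\ell''$ is nonnegative, bounded and continuous, and $\gamma\ne0$. For some $\delta>0$, $E_\xi|\psi(\varepsilon)|^{2+\delta}$ is bounded for $\xi$ near $x$.

These follow from Conditions 1–5 of FHT. Finiteness of $\int K^2$ is implicit in their variance formula. They require two bounded derivatives of $\ell$, which makes our moment bound automatic. We state the moment bound so as to allow unbounded $\psi$ as well. A moment condition at $x$ alone would not suffice in that case (Theorem 2).

Set $\mu_2=\int u^2K(u)\,du$ and

$$\beta_n=\tfrac12h^2m''(x)\mu_2,\qquad \tau^2=\frac{\int K^2}{f(x)}\,\frac{\sigma^2}{\gamma^2}.$$

**Theorem 1** *Assume Conditions 1–5, $h\to0$ and $nh\to\infty$. There are constants $B_n=\beta_n+o(h^2)$ such that, for every $t$,*

$$P\left(\frac{\hat m(x)-m(x)-B_n}{\sqrt{\tau^2/(nh)}}\le t\ \Big|\ X_1,\ldots,X_n\right)=\Phi(t)+o_P(1),\tag{3.1}$$

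*where $\Phi$ is the standard normal distribution function. One may replace $B_n$ by $\beta_n$ in (3.1) if and only if $\sqrt{nh}\,(B_n-\beta_n)\to0$. In particular, one may do so whenever $nh^5=O(1)$.*

The assertion of FHT is (3.1) with $\beta_n$ in place of $B_n$. Theorem 1 therefore establishes it in every case in which, under Conditions 1–5, it is true. The gap in their argument lies between their Lemmas 4 and 5, where a relative error $o_P(1)$ in the bias is dropped. After standardization, that error is only known to be $o_P(\sqrt{nh^5})$.

## 4 Applications

The proof of Theorem 1 needs only the convexity of $\ell$ and three properties of $\psi$, listed in Lemma 1. It therefore applies directly to the three losses considered by FHT, with no smoothing of the loss. Throughout this section, Conditions 1–4 hold, $h\to0$ and $nh\to\infty$.

### 4.1 Nonparametric Regression

**Theorem 2** *Let $\ell(y)=y^2$, and suppose that $\operatorname{var}(Y|X=\xi)$ is finite near $x$ and continuous at $x$. Then the conclusions of Theorem 1 hold with $\sigma^2/\gamma^2=\operatorname{var}(Y|X=x)$. The continuity cannot be dropped, even if every conditional distribution has moments of all orders.*

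### 4.2 Percentile Regression

**Theorem 3** *Let $\ell(y)=py^++(1-p)y^-$ with $0<p<1$, so that $m$ is the $p$th conditional quantile. Suppose that $g(y|\xi)$ is jointly continuous at $(m(x),x)$. Then the conclusions of Theorem 1 hold with $\sigma^2=p(1-p)$ and $\gamma=g(m(x)|x)$.*

### 4.3 Robust Smoothers

**Theorem 4** *Let $\ell$ be Huber's loss, with $\psi(y)=\max\{-c,\min(y,c)\}$ and $c>0$. Then the conclusions of Theorem 1 hold with $\gamma=P_x(|\varepsilon|<c)$.*

## 5 Discussions

The closest earlier argument is the convexity method. Its engine is the Basic Corollary of Hjort and Pollard (1993), which rests on two lemmas. One passes from pointwise to uniform convergence of convex functions, and the other compares minimizers. The first remains the standard tool; see Brunel (2025). Lemma 2 below is the counterpart of the Basic Corollary for scores, and its one-paragraph proof replaces both lemmas. Step 3 of Section 7.1 then replaces the approximation of conditional means and variances and the conditional Lyapounov argument.

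The underlying ideas have precedents. Huber (1964) located a scalar M-estimator by the sign of its score. Brown (1985) and Ritov (1987) used monotonicity of multiparameter estimating functions, and testing a monotone map at trial points goes back to Minty (1962). The device of two copies is due to Hoeffding (1952); see Bücher and Kojadinovic (2019) for a general form. Guerre and Sabbah (2012) center local quantile fits at a population solution. Yuan and Jennrich (1998) and Kuchibhotla (2018) solve estimating equations by contraction. Our contribution is the short argument assembled from these ideas, together with the corrected range of validity of the theorem.

## 6 Bandwidth Selection

When $m''(x)\ne0$, minimizing $\beta_n^2+\tau^2/(nh)$ gives a bandwidth of order $n^{-1/5}$. For this choice, and for smaller bandwidths with $nh\to\infty$, Theorem 1 permits the centering $\beta_n$. The restriction $nh^5=O(1)$ is sharp.

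**Theorem 5** *Let $K$ satisfy Condition 1. Suppose that $h\to0$, $nh\to\infty$ and $nh^5$ is unbounded. Then there are a distribution of $(X,Y)$ and a loss, satisfying all the conditions of FHT, for which (3.1) fails with $\beta_n$ in place of $B_n$.*

## 7 Proofs

The proof of Theorem 1 consists of Lemmas 1 and 2 and Section 7.1. Besides Scheffé's lemma and the contraction principle, we use the Lindeberg–Feller theorem in the following form (van der Vaart, 1998, Proposition 2.27). For each $n$, let $V_{n1},\ldots,V_{nn}$ be i.i.d. centered random vectors in $\Re^2$. If $n\operatorname{cov}(V_{n1})\to I$ and $nE\big[|V_{n1}|^2\,1\{|V_{n1}|>\delta\}\big]\to0$ for every $\delta>0$, then $\sum_iV_{ni}\to N(0,I)$ in law. It is enough to check the second condition for each coordinate.

Put $\varphi_\xi(d)=E_\xi\psi(\varepsilon+d)$.

**Lemma 1** *Under Conditions 3–5, as $\xi\to x$, $d,d'\to0$ with $d\neq d'$, and $A\to\infty$:*

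*(a) $\varphi_\xi(0)=0$ and $\{\varphi_\xi(d)-\varphi_\xi(d')\}/(d-d')\to\gamma>0$;*

*(b) $E_\xi\{\psi(\varepsilon+d)-\psi(\varepsilon)\}^2\to0$;*

*(c) $E_\xi\psi^2(\varepsilon)\to\sigma^2>0$ and $E_\xi\big[\psi^2(\varepsilon)1\{|\psi(\varepsilon)|>A\}\big]\to0$.*

**Proof** Since $\psi$ is Lipschitz, (b) holds and we may differentiate under $E_\xi$. In particular, $\varphi_\xi(0)=0$ is the first order condition for (1.1).

By Scheffé's lemma and the continuity of $m$, the law of $\varepsilon+d$ under $P_\xi$ converges weakly to that of $\varepsilon$ under $P_x$. Hence $\varphi_\xi'(d)=E_\xi\ell''(\varepsilon+d)\to\gamma$, and the mean value theorem gives (a). The moment bound makes $\psi^2(\varepsilon)$ uniformly integrable, which gives the limits in (c). Finally, $\sigma^2>0$ because $g>0$ and $\psi$ is continuous and not identically zero. □

**Lemma 2** *Let $G_n$ be random convex functions on $\Re^2$, and let $F_n(v)$ be a subgradient of $G_n$ at $v$. Suppose that $W_n=O_P(1)$ and that*

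$$F_n(v)=v-W_n+o_P(1)\qquad\text{for each fixed }v.$$

*Then $G_n$ has a minimizer with probability tending to one, and any minimizer equals $W_n+o_P(1)$.*

**Proof** Fix $\delta,M>0$ and a finite set $\Lambda$ that comes within $\delta$ of every point of the disc $|v|\le M+4\delta$. Outside an event of probability $P(|W_n|>M)+o(1)$,

$$|W_n|\le M\qquad\text{and}\qquad|F_n(\lambda)-(\lambda-W_n)|\le\delta\quad\text{for all }\lambda\in\Lambda.$$

Take any $v$ with $|v-W_n|>6\delta$. Let $e$ be the unit vector pointing from $W_n$ to $v$, and pick $\lambda\in\Lambda$ within $\delta$ of $W_n+4\delta e$. Then $F_n(\lambda)$ is within $2\delta$ of $4\delta e$, and $v-\lambda$ is within $\delta$ of $Le$, where $L=|v-W_n|-4\delta>2\delta$. Both vectors are thus nonzero and make an angle of at most $30^\circ$ with $e$. Therefore

$$G_n(v)\ge G_n(\lambda)+F_n(\lambda)^\top(v-\lambda)>G_n(\lambda).$$

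Since $|\lambda-W_n|\le5\delta$, the continuous function $G_n$ attains its minimum within $6\delta$ of $W_n$ and nowhere else. As $\delta$ and $M$ are arbitrary, the lemma follows. □

### 7.1 Proof of Theorem 1

Put $N=\sqrt{nh}$, $U=(X-x)/h$ and

$$k(u)=\frac{K(u)}{\gamma f(x)},\qquad z(u)=\begin{pmatrix}1\\u/\sqrt{\mu_2}\end{pmatrix},\qquad r(u)=m(x+hu)-m(x)-m'(x)hu.$$

Then $\int Kzz^\top=I$, and $r(u)=\frac12m''(x)h^2u^2+o(h^2)$ uniformly on the support of $K$. In the coordinates $\theta=\big(a-m(x),\ h\sqrt{\mu_2}\,(b-m'(x))\big)^\top$, the residual in (2.1) is

$$Y_i-a-b(X_i-x)=\varepsilon_i+d(U_i,\theta),\qquad d(u,\theta)=r(u)-z(u)^\top\theta.$$

We consider expectations only for $\theta$ in the disc $D_n=\{|\theta|\le h+N^{-1/2}\}$, where $d(u,\theta)\to0$ uniformly on the support of $K$. All of them are computed from

$$h^{-1}E\,q(U,\varepsilon)=\int E_{x+hu}\,q(u,\varepsilon)\,f(x+hu)\,du.\tag{7.1}$$

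*Step 1. The centering.* The expected score is

$$s_n(\theta)=h^{-1}E\big[k(U)z(U)\psi(\varepsilon+d(U,\theta))\big]=\int k(u)z(u)\,\varphi_{x+hu}(d(u,\theta))\,f(x+hu)\,du.$$

By Lemma 1(a) and $\int Kzz^\top=I$, there are $\eta_n\to0$ such that

$$|s_n(\theta)-s_n(\theta')+(\theta-\theta')|\le\eta_n|\theta-\theta'|,\qquad\theta,\theta'\in D_n.\tag{7.2}$$

Also by Lemma 1(a), with $o(1)$ uniform in $u$,

$$s_n(0)=\int K(u)z(u)r(u)\{1+o(1)\}\,du=O(h^2).\tag{7.3}$$

So for large $n$ the map $\theta\mapsto\theta+s_n(\theta)$ is a contraction of $D_n$ into itself. Its fixed point $\theta_n$ has $s_n(\theta_n)=0$. By (7.2), $|\theta_n-s_n(0)|\le\eta_n|\theta_n|$, so

$$\theta_n=s_n(0)+o(|s_n(0)|).\tag{7.4}$$

Let $B_n$ be the first coordinate of $\theta_n$. By (7.3) and (7.4), $B_n=\beta_n+o(h^2)$.

*Step 2. The linear approximation.* Write $\theta=\theta_n+v/N$. Up to a positive factor, (2.1) is the convex function $G_n(v)=\sum_ik(U_i)\ell(\varepsilon_i+d(U_i,\theta))$. Define

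$$F_n(v)=-\frac1N\sum_ik(U_i)z(U_i)\psi(\varepsilon_i+d(U_i,\theta)),\qquad W_n=\frac1N\sum_ik(U_i)z(U_i)\psi(\varepsilon_i).$$

Then $F_n(v)$ is a subgradient of $G_n$ at $v$. By (7.1) and Lemma 1(a),(c), we have $EW_n=0$ and $E|W_n|^2=O(1)$.

Fix $v$, so that $\theta\in D_n$ for large $n$. By (7.2), the mean of $F_n(v)+W_n$ is $-Ns_n(\theta_n+v/N)=v+o(1)$. The variances of its two coordinates add up to at most

$$\int k^2(u)|z(u)|^2\,E_{x+hu}\{\psi(\varepsilon+d(u,\theta))-\psi(\varepsilon)\}^2f(x+hu)\,du,$$

which tends to zero by Lemma 1(b). Hence $F_n(v)=v-W_n+o_P(1)$. Apply Lemma 2 and take first coordinates:

$$T_n:=\frac{N\{\hat m(x)-m(x)-B_n\}}{\tau}=\frac1{\tau N}\sum_ik(U_i)\psi(\varepsilon_i)+o_P(1).\tag{7.5}$$

*Step 3. Two copies.* At each $X_i$ draw a second response $Y_i'$ from $g(\cdot|X_i)$, conditionally independently of everything else. Let $\varepsilon_i'$ and $T_n'$ be the corresponding quantities. By (7.5),

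$$(T_n,T_n')=\sum_i\frac{k(U_i)}{\tau N}\big(\psi(\varepsilon_i),\psi(\varepsilon_i')\big)+o_P(1).$$

The summands are i.i.d. Given $X_i$, the two coordinates of the $i$th summand are independent with mean zero, so unconditionally they are centered and uncorrelated. By (7.1), each coordinate of the sum has variance and Lindeberg sum equal, respectively, to

$$\tau^{-2}\int k^2(u)\,E_{x+hu}\psi^2(\varepsilon)\,f(x+hu)\,du,$$

$$\tau^{-2}\int k^2(u)\,E_{x+hu}\big[\psi^2(\varepsilon)1\{k(u)|\psi(\varepsilon)|>\delta\tau N\}\big]f(x+hu)\,du.$$

These tend to $1$ and $0$, by Lemma 1(c) and dominated convergence. Thus $(T_n,T_n')\to N(0,I)$ in law.

Let $\pi_n=P(T_n\le t\mid X_1,\ldots,X_n)$. Given the design, $T_n$ and $T_n'$ are i.i.d., so

$$E\pi_n=P(T_n\le t)\to\Phi(t),\qquad E\pi_n^2=P(T_n\le t,\ T_n'\le t)\to\Phi(t)^2.$$

Therefore $E\{\pi_n-\Phi(t)\}^2\to0$, which proves (3.1).

If $N(B_n-\beta_n)\to0$, then (7.5) also holds with $\beta_n$, and Step 3 is unchanged. This is the case when $Nh^2=\sqrt{nh^5}$ is bounded. Conversely, suppose that (3.1) holds with $\beta_n$. Taking expectations shows that $T_n$ and $T_n+N(B_n-\beta_n)/\tau$ both tend to $N(0,1)$ in law, which forces $N(B_n-\beta_n)\to0$. □

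*Remark.* The fixed point serves only the large bandwidths. When $nh^5=O(1)$, one may simply set $\theta_n=s_n(0)$. Then (7.2) gives $s_n(\theta_n)=o(1/N)$, which is all that Step 2 uses.

### 7.2 Proofs of Theorems 2–4

Section 7.1 applies to any convex $\ell$ with a subgradient $\psi$ that has properties (a)–(c) of Lemma 1. We check these in each case. The weak convergence in the proof of Lemma 1 uses only Conditions 3 and 4.

For $\ell(y)=y^2$, (a) and (b) are immediate with $\gamma=2$. Weak convergence together with convergence of second moments gives (c).

For the percentile loss take $\psi(y)=p-1\{y<0\}$, so that $\varphi_\xi(d)=p-P_\xi(Y<m(\xi)-d)$. Joint continuity of $g$ gives (a) with $\gamma=g(m(x)|x)$. The expectation in (b) equals $|\varphi_\xi(d)|$, which tends to zero by (a). Property (c) holds because $\psi$ is bounded and $E_\xi\psi^2(\varepsilon)=p(1-p)$.

For Huber's loss, $\psi$ is bounded and Lipschitz. Since the limit law has a positive density, $\varphi_\xi'(d)=P_\xi(|\varepsilon+d|<c)\to P_x(|\varepsilon|<c)>0$. The rest of the proof of Lemma 1 is unchanged.

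It remains to prove the last assertion of Theorem 2. Let $x=0$, $X\sim N(0,1)$, $h=n^{-1/5}$ and $K=1_{[-1/2,1/2]}$. Put $q=\xi^2/(1+\xi^2)$. Given $X=\xi$, let $Y$ be $N(0,1/q)$ with probability $q$ and $N(0,1)$ otherwise. Conditions 1–4 hold with $m\equiv0$. The conditional variance is $1$ at $\xi=0$ and $2-q$ elsewhere.

Steps 1 and 2 need only (a), (b) and boundedness of $E_\xi\psi^2(\varepsilon)$, so (7.5) holds with $B_n=0$. The sum in (7.5) now has variance tending to $2$. Since $E_\xi|Y|^{5/2}=O(|\xi|^{-1/2})$ as $\xi\to0$, its Lyapounov sum of order $5/2$ is $O((nh^3)^{-1/4})\to0$. Hence $T_n\to N(0,2)$ in law, and (3.1) fails. □

### 7.3 Proof of Theorem 5

Choose $\kappa>0$ with $\int_{|u|\ge2\kappa}K>0$. Pass to a subsequence on which $h_n$ strictly decreases and $nh_n^5$ increases to infinity. By linear interpolation, there is a continuous nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(\kappa h_n)=(nh_n^5)^{-1/4}$ on this subsequence. Put

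$$m(\xi)=\int_0^{|\xi|}(|\xi|-s)\,\omega(s)\,ds,$$

so that $m''(\xi)=\omega(|\xi|)$ and $m(\xi)\ge\xi^2\omega(|\xi|/2)/8$.

Let $x=0$, $\ell(y)=\sqrt{1+y^2}$ and $Y=m(X)+\varepsilon$, with $X$ and $\varepsilon$ independent standard normal variables. By symmetry and strict convexity, $m$ is the function (1.1). All the conditions of FHT hold, and $\beta_n=0$.

Here $r(u)=m(hu)\ge0$ and $z$ is bounded on the support of $K$. So (7.3) and (7.4) give, for some $C>0$,

$$B_n=\{1+o(1)\}\int K(u)m(hu)\,du\ \ge\ Ch^2\omega(\kappa h)$$

for large $n$ in the subsequence. Thus $\sqrt{nh}\,(B_n-\beta_n)\ge C(nh^5)^{1/4}\to\infty$ along it, and Theorem 1 completes the proof. □
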